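# On the Smoothness Threshold of Weight Quantization in Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang (2026) studies ReLU Transformers whose weights and biases lie in $\{0,\pm1,\dots,\pm(n-1)\}$, and argues that they are universal approximators for $n\ge2$. We determine how much of this claim can hold for smooth targets. For $N$ inputs and $J$ attention modules, there is a sharp threshold at Hölder smoothness $s_*=3^JN/(N+1)$, whatever the number of bits, heads, neurons and MLP layers. Above the threshold, every uniform limit of such models is a spline with finitely many pieces. At the threshold, there are continuum many limits that are not splines. We compute the metric entropy of the approximable part of a Hölder ball of radius $K$ up to constant factors. It has the real-valued order for $s\le s_*$, whereas for $s_*<s\le3^J$ only $2^{\Theta(K^{N/(s-s_*)})}$ functions are approximable. For every other target in that ball we prove a size-independent error lower bound with an optimal exponent. For MLPs, the threshold theorem replaces convexity in the polyhedrality theorems of Thurston and Kedlaya by the weakest possible Hölder condition.

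## 1 Introduction

Weight quantization stores the parameters of a model on a small integer grid. Zhang [1] formalizes it for Transformers with ReLU attention, taking all weights and biases from $\mathcal N_n=\{0,\pm1,\dots,\pm(n-1)\}$. Theorem 1(i) of that paper asserts that these models are dense in the continuous functions for $n\ge2$.

The assertion cannot hold literally. Such a model outputs an integer at the origin, so it cannot approach the constant $1/2$. Similar constraints hold at every rational input, and for MLPs they are classical [2, 3]. However, each constraint concerns a single point, and the constraints weaken as the denominator grows. They do not by themselves tell us whether a rich class of smooth targets survives. We therefore ask three questions.

1. Which smooth functions can weight-quantized models approximate arbitrarily well?
2. How large is this class, compared with that of real-valued models?
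3. How large is the unavoidable error for the remaining smooth functions?

Fix the domain $\Omega=[0,1]^N$ and a bound $J\ge0$ on the number of attention modules, and put
$$k=3^J,\qquad s_*=\frac{kN}{N+1}.$$
Let $\operatorname{err}(f)$ be the infimum of the uniform error over all quantized models with at most $J$ attention modules, with no other restriction on size. Call $f$ *reachable* if $\operatorname{err}(f)=0$. We write $\mathcal H^s$ for the Hölder space, $\mathcal H^s_K$ for its ball of radius $K$, and $\mathcal R^s_K$ for the set of reachable functions in that ball. A *spline* is a continuous function that is a polynomial of degree at most $k$ on each cell of a finite arrangement of rational hyperplanes.

**Theorem 1 (Smoothness Threshold).** *The following hold for every $n\ge2$.*

*(i) If $s>s_*$, every reachable $f\in\mathcal H^s$ is a spline, and $k!\,f$ is computed exactly by a finite ternary model. If $s>k$, then $f$ is a single polynomial.*

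*(ii) There are continuum many reachable functions in $\mathcal H^{s_*}$ that are not splines.*

Thus a reachable function of smoothness $s$ other than a spline exists exactly when $3^J\ge s(N+1)/N$. For MLPs we have $k=1$, and taking limits adds nothing above the exponent $N/(N+1)$. For example, a Lipschitz function is either computed exactly by a quantized MLP or stays a positive distance from all of them.

Let $\operatorname{Ent}_\epsilon$ denote metric entropy in the uniform norm. Real-valued models reach the whole ball $\mathcal H^s_K$, whose entropy is $\Theta((K/\epsilon)^{N/s})$ [4].

**Theorem 2 (Expressive Capacity).** *Let $0<s\le k$. For all $K\ge K_0$ and $0<\epsilon\le1$,*
$$\operatorname{Ent}_\epsilon(\mathcal R^s_K)=\begin{cases}\Theta\big((K/\epsilon)^{N/s}\big), & s\le s_*,\\[3pt] \Theta\big(\min\{(K/\epsilon)^{N/s},\,K^{N/(s-s_*)}\}\big), & s>s_*.\end{cases}$$
*Here $K_0$ and the implied constants depend only on $N,J,s$. For $s>s_*$ the set $\mathcal R^s_K$ is finite, and $\log_2|\mathcal R^s_K|=\Theta(K^{N/(s-s_*)})$.*

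Up to the threshold, quantization costs only a constant factor in entropy. Above it, the entropy stops growing at a resolution that depends on neither the model size nor the number of bits.

**Theorem 3 (Error Saturation).** *Let $s_*<s\le k$ and $K>0$. There is $c=c(N,J,s,K)>0$ such that every $f\in\mathcal H^s_K$ satisfies*
$$c\,\operatorname{dist}(f,\mathcal R^s_K)^{k/s}\ \le\ \operatorname{err}(f)\ \le\ \operatorname{dist}(f,\mathcal R^s_K).$$
*The exponent $k/s$ cannot be lowered.*

At $s=k$ the two sides have the same order. In particular, for the Lipschitz ball of radius $K$ there is one finite list of ternary MLPs such that, on every target, no quantized MLP beats the best member of the list by more than a constant factor. Table 1 compares Theorem 1 with earlier rigidity results.

**Table 1.** Rigidity of functions whose values at rational points have controlled denominators.

| Studies | Setting | Regularity assumed | Conclusion |
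|---|---|---|---|
| Thurston [5], Kedlaya [6] | $k=1$, any $N$ | convex | piecewise affine |
| Panti [8] | denominator-preserving injections | $C^1$ | affine |
| Lelis, Moreira, Silva [9] | $N=1$, denominators $O(q^k)$ | $C^{2k+1}$, rational derivatives at $0$ | rational function |
| This work | any $k$ and $N$, denominators dividing $q^k$ | $\mathcal H^s$, $s>kN/(N+1)$ (sharp) | spline |

Section 2 fixes the model and reviews earlier work. Section 3 outlines the argument, Section 4 develops it, and Section 5 discusses its scope. The appendices contain the full proofs.

## 2 Preliminaries

### 2.1 Notations

**Norms.** For vectors, $\|\cdot\|$ is the maximum norm. For functions, $\|\cdot\|_\infty$ and $\operatorname{dist}$ refer to the uniform norm on $\Omega$. The entropy $\operatorname{Ent}_\epsilon$ of a class is the binary logarithm of the largest size of a subset with pairwise distances greater than $\epsilon$. Constants depend only on $N,k,s$ unless stated otherwise.

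**Functional Space.** Write $s=m+\alpha$ with $m\ge0$ an integer and $0<\alpha\le1$. The norm $\|f\|_{\mathcal H^s}$ is the maximum of the uniform norms of the derivatives of order at most $m$ and the $\alpha$-Hölder constants of those of order $m$. Thus $\mathcal H^1$ is the Lipschitz class. Each ball $\mathcal H^s_K$ is compact in the uniform norm.

Let $\Pi_k$ be the polynomials of total degree at most $k$, and put
$$E(f,r)=\sup_{x\in\Omega}\ \min_{P\in\Pi_k}\ \max_{y\in\Omega,\ \|y-x\|\le r}|f(y)-P(y)|.$$
Taylor's theorem gives
$$E(f,r)\le CKr^{\min\{s,k+1\}}\qquad(f\in\mathcal H^s_K).\tag{1}$$
A set is *unisolvent* if no nonzero member of $\Pi_k$ vanishes on it. An *integer spline* is a spline whose pieces have integer coefficients.

**Rational Points.** Let
$$V=\{(q,p)\in\mathbb Z\times\mathbb Z^N:\ q\ge1,\ p/q\in\Omega\},\qquad \hat f(q,p)=q^kf(p/q).$$
Fractions need not be reduced. We call $f$ *integral* if $\hat f$ takes integer values on $V$. For $P\in\Pi_k$, the function $\hat P$ is a homogeneous polynomial of degree $k$ in $(q,p)$.

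### 2.2 Weight Quantization of Transformers

Let $\sigma$ be the ReLU. As in [1], an attention module is
$$x\mapsto W_xx+\sum_i\Big[W_o^{(i)}\big(W_v^{(i)}x+b_v^{(i)}\big)\,\sigma\Big(\big(W_{\rm k}^{(i)}x+b_{\rm k}^{(i)}\big)^{\top}\big(W_{\rm q}^{(i)}x+b_{\rm q}^{(i)}\big)\Big)+b_o^{(i)}\Big].$$
An MLP module is $z\mapsto W_zz+h^{(L)}$, where $h^{(0)}=z$ and $h^{(l)}=\sigma(W^{(l)}h^{(l-1)}+b^{(l)})$.

A *model* is a finite composition of these modules and of affine maps, with all parameters in $\mathcal N_n$. We take scalar outputs, since vector outputs can be treated coordinatewise. Let $\mathcal F_J$ be the set of functions on $\Omega$ computed with at most $J$ attention modules, so that $\operatorname{err}(f)=\operatorname{dist}(f,\mathcal F_J)$.

An integer weight can be replaced by weights $\pm1$ acting on copies of a coordinate, and an integer bias by copies of the constant $1$. Hence $\mathcal F_J$ is the same for every $n\ge2$ and for unrestricted integer parameters.

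**Lemma 1.** *(i) Every member of $\mathcal F_J$ is integral. Consequently, $\hat f(q,p)$ is within $q^k\operatorname{err}(f)$ of an integer for all $(q,p)\in V$, and reachable functions are integral.*

*(ii) Every expression built from the monomials of degree at most $k$ by $+,-,\max,\min$ belongs to $\mathcal F_J$. So does every integer spline.*

The proof is in Appendix A. This lemma is our only use of the architecture. The statements below about integral functions and integer splines hold for every integer $k\ge1$.

### 2.3 Related Works

Quantized networks are universal when suitable non-integer constants are available. Ding et al. [10] and Ou, Schenkel and Bölcskei [11] give quantitative results of this kind. Güntürk and Li [12] treat ReLU networks with nonzero weights $\pm1/2$, and networks with weights $\pm1$ and activation $t^2/2$.

The model of [1] has no such constant. Its MLPs compute the continuous piecewise affine functions with integer coefficients, which go back to McNaughton [2]. Abbadini, Marra and Spada [3], building on work of Goodearl and Handelman, describe their uniform closure through the values at rational points. Our question is how this closure, and its analogue with attention, meets the smoothness classes.

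Thurston [5] proved that a norm with integer values on the integer lattice is polyhedral. Kedlaya [6] proved the corresponding result for convex functions, and Kedlaya and Tynan [7] developed it further. Theorem 4 below needs no convexity and applies in every degree.

Panti [8] proved that continuously differentiable denominator-preserving injections are affine. He also built continuous functions, integral for $k=1$, from infinitely many hats on Farey intervals. Lelis, Moreira and Silva [9] prove the one-dimensional result in Table 1 by divided differences. They also construct $C^m$ functions with denominators $O(q^t)$, for any $t>2m$, from bumps of width $q^{-2}$. Their arithmetic hypothesis is weaker than ours, so their rigidity theorem is not a special case of Theorem 4. Our examples follow the idea, present in both [8] and [9], of summing bumps adapted to the rationals.

We also use the determinant method of Bombieri and Pila [13], the theorems of Dirichlet and Minkowski [14], and box splines [15].

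## 3 Proof Sketches

Rational points of denominator at most $Q$ have typical spacing $r=Q^{-(N+1)/N}$. The permitted values at these points have spacing about $Q^{-k}=r^{s_*}$. If $f$ differs from a polynomial by much less than $r^{s_*}$ at scale $r$, integrality forces the nearby rational values to lie exactly on one polynomial.

The difficulty is to show that only finitely many polynomials arise. Near a rational hyperplane with small coefficients, the nearby rational points may all lie in that hyperplane. They then fail to determine a polynomial. Such hyperplanes become dense as $Q$ grows, so new pieces could appear at every scale.

We handle this with the arrangement of all integer hyperplanes whose slopes are bounded by $A\approx Q^{1/N}$. A linear programming argument shows that *every* cell, however thin, contains a nonempty convex set of points around which the rationals are well distributed. Convexity makes the local polynomial constant on this set. When $A$ doubles, the set in each smaller cell meets the set in its parent. The polynomial is therefore inherited at all finer scales.

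The same well-distributed points carry integer splines of width $r$ and height $r^{s_*}$, which give the matching examples. Finally, Dirichlet's theorem gives a recurrence that determines each value of $\hat f$ from values at smaller denominators. This yields both the count and the error lower bound.

## 4 Main Results

### 4.1 Expressive Collapse above the Threshold

For real $A\ge1$, put $r_A=A^{-N-1}$ and
$$\mathcal L_A=\{\ell(x)=a\cdot x+b:\ a\in\mathbb Z^N,\ b\in\mathbb Z,\ 0<\|a\|\le A\}.$$
Note that $A^{Nk}r_A^{s_*}=1$. An *$A$-cell* is a connected component of $\Omega$ with the zero sets of all $\ell\in\mathcal L_A$ removed. There are finitely many. Each is an open convex polytope of diameter at most $1/\lfloor A\rfloor$.

**Theorem 4.** *There is $\eta=\eta(N,k)>0$ with the following property. Let $f$ be continuous and integral, let $A_0\ge1$, and suppose that $E(f,r)\le\eta r^{s_*}$ for $0<r\le r_{A_0}$. Then on each $A_0$-cell, $f$ equals a polynomial $P\in\Pi_k$ such that $k!\,P$ has integer coefficients.*

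Set $\gamma=6^{-N}/(N+1)!$. Call $x\in\Omega$ *$A$-generic* if $|\ell(x)|\ge\gamma A^{-N}$ for every $\ell\in\mathcal L_A$. Since $x_i$ and $1-x_i$ belong to $\mathcal L_A$, such a point is at distance at least $\gamma A^{-N}$ from $\partial\Omega$.

**Lemma 2.** *(i) The $A$-generic points of each $A$-cell form a nonempty convex set.*

*(ii) Every $2A$-cell contains a point that is both $A$-generic and $2A$-generic.*

*(iii) The $A$-generic points have measure at least $1/2$.*

**Lemma 3.** *There is $R=R(N)$ such that, for every $A$-generic $x$, each of the lattices*
$$\Lambda=\{(qA^{-N},\,A(p-qx)):(q,p)\in\mathbb Z^{N+1}\},\qquad \Lambda^*=\{(A^N(a\cdot x+b),\,a/A):(b,a)\in\mathbb Z^{N+1}\}$$
*contains $N+1$ linearly independent vectors of norm at most $R$. In particular, every point of $\mathbb R^{N+1}$ is within $(N+1)R$ of each lattice.*

The next lemma provides the local polynomials. Put $D=\dim\Pi_k$ and
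$$S(x,Q,r)=\{p/q:\ (q,p)\in V,\ q\le Q,\ \|p/q-x\|\le r\}.$$

**Lemma 4.** *(i) There is $\lambda=\lambda(N,k)$ such that $S(x,\lambda A^N,\gamma r_A)$ is unisolvent for every $A$-generic $x$.*

*(ii) Suppose that $f$ is continuous and integral, $x\in\Omega$, the set $S(x,Q,r)$ is unisolvent, and*
$$(D+1)!\;Q^{k(D+1)}\,r^{Ds_*}\,E(f,r)<1.\tag{2}$$
*Then $f$ agrees on $S(x,Q,r)$ with a unique member of $\Pi_k$.*

Appendix B proves Lemmas 2–4, and Appendix C finishes the proof of Theorem 4.

**Remarks.** Let $f\in\mathcal H^s$ be reachable, with $s>s_*$. By Lemma 1(i) and (1), Theorem 4 applies for large $A_0$. Thus $k!\,f$ is an integer spline, and it lies in $\mathcal F_J$ by Lemma 1(ii). If $s>k$, the derivatives of order $k$ are continuous and take finitely many values on a dense set. They are therefore constant, and $f$ is a polynomial. This proves Theorem 1(i). $\square$

### 4.2 Examples at the Threshold

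**Lemma 5.** *There are $c_0,C_0>0$ with the following property. Let $A\ge3/\gamma$, let $x$ be $A$-generic, and put $r=r_A$. Then there is an integer spline $g$, supported in $\{\|y-x\|\le2r\}$, with*
$$\|g\|_\infty\ge c_0r^{s_*},\qquad \|g\|_{\mathcal H^s}\le C_0r^{s_*-s}\quad(0<s\le k).$$

The construction, in Appendix D, transports one fixed box spline by an integer projective map.

The Hölder norm of a finite sum of functions with disjoint supports is at most twice the largest norm of a summand. Indeed, a difference of values at two points involves at most two summands.

**Remarks.** Choose disjoint open cubes $U_1,U_2,\dots$ in $\Omega$. By Lemma 2(i), generic points become dense as $A\to\infty$. Lemma 5 therefore gives a bump $g_j$ supported in $U_j$, at a scale $r\le2^{-j}$.

For an infinite set $I$ of indices, put $f_I=\sum_{j\in I}g_j$. The partial sums are integer splines in $\mathcal H^{s_*}_{2C_0}$. They converge uniformly, because the supports are disjoint and $\|g_j\|_\infty\to0$ by Lemma 5 with any $s<s_*$. Hence $f_I$ is reachable and lies in $\mathcal H^{s_*}$.

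The set $\{f_I\ne0\}$ has infinitely many connected components. For a spline this set is semialgebraic and has finitely many. Different sets $I$ give different functions, which proves Theorem 1(ii). $\square$

Since $E(f_I,r)=O(r^{s_*})$, Theorem 4 is sharp up to the value of the constant $\eta$.

### 4.3 Expressive Capacity and Error Saturation

For $s_*<s\le k$, put $\beta=(s-s_*)(N+1)/N>0$.

**Lemma 6.** *There are constants $q_0,C_1$ with the following property. For each $v=(q,p)\in V$ with $q\ge q_0$, there is $w\in\mathbb Z^{N+1}$ such that $v-w,\dots,v-(k+1)w$ lie in $V$, have first coordinate less than $q$, and satisfy*
$$\Big|\sum_{j=0}^{k+1}(-1)^j\binom{k+1}{j}\hat f(v-jw)\Big|\le C_1Kq^{-\beta}\qquad\text{for all }K>0\text{ and }f\in\mathcal H^s_K.\tag{3}$$

For an integral function the sum in (3) is an integer, so it vanishes once $q$ is large. Counting the choices left at small denominators gives the upper bound in Theorem 2. Packing the bumps of Lemma 5 gives the lower bound.

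For a function with small error $\rho=\operatorname{err}(f)$, the recurrence still determines the nearest integers up to denominators of order $\rho^{-1/k}$. Interpolating on a grid of that denominator gives Theorem 3. The full proofs are in Appendices E–G.

## 5 Conclusions and Prospects

In the model of [1], the reachable smooth functions are governed by the number of attention modules, and the bit width plays no role once $n\ge2$. Each attention module triples the critical smoothness. Up to that smoothness the reachable class has the entropy order of the real-valued class. Above it, each Hölder ball contains only finitely many reachable functions, all of them splines.

The collapse also occurs in other number formats. Suppose the parameters lie in any fixed finite set of rationals, such as the finite 32-bit floating-point numbers, and arithmetic is exact. If the total number of layers is bounded, the proof of Lemma 1(i) gives one integer $M$ such that $M\Phi$ is integral for every model $\Phi$, whatever its width. By Theorem 4, every uniform limit in $\mathcal H^s$ with $s>s_*$ is again a spline.

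Our results concern the uniform norm and ReLU attention. They do not cover softmax attention, layer normalization or trainable real scale factors. The negative results allow any number of heads, while the examples use several heads per module. We do not know the threshold for a single-head module followed by an MLP. The constant in Theorem 3 comes partly from compactness, and its optimal dependence on $K$ also remains open.

## Appendix A. Full Proof of Lemma 1

(i) Suppose all inputs of a module lie in $t^{-1}\mathbb Z$ for a positive integer $t$. The outputs of an affine map or an MLP module then lie in $t^{-1}\mathbb Z$. Those of an attention module lie in $t^{-3}\mathbb Z$. Starting from $t=q$ gives $\Phi(p/q)\in q^{-k}\mathbb Z$ for $\Phi\in\mathcal F_J$. The consequences follow by taking the infimum over $\Phi$.

(ii) On nonnegative inputs, one head computes $u\,\sigma(vw)=uvw$, where each of $u,v,w$ is an input coordinate or the constant $1$. Thus $J$ modules can output all monomials of degree at most $3^J$. An MLP followed by an affine map then evaluates any expression in $+,-,\sigma$, carrying each intermediate value $u$ as $(\sigma(u),\sigma(-u))$. This covers $\max(u,v)=u+\sigma(v-u)$ and likewise $\min$.

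Let $g$ be an integer spline, equal to $P_C$ on each of finitely many closed full-dimensional cells $C$ covering $\Omega$. Write $C=\{x:\ell(x)\ge0\text{ for }\ell\in I_C\}$ with finitely many nonconstant integer affine functions $\ell$. Put $\pi_C=\sum_{\ell\in I_C}\sigma(-\ell)$.

Choose $z\in C$ and $\delta>0$ with $\ell(z)\ge\delta$ for all $\ell\in I_C$. For $x\in\Omega$, the point
$$\frac{\delta x+\pi_C(x)z}{\delta+\pi_C(x)}$$
lies in $C$ and is within $\pi_C(x)/\delta$ of $x$. The function $g-P_C$ is Lipschitz and vanishes on $C$. Hence $|g-P_C|\le M\pi_C$ on $\Omega$ for all $C$, for some integer $M$. It follows that $g=\max_C(P_C-M\pi_C)$, which is an expression of the required form. $\square$

## Appendix B. Full Proofs of Lemmas 2–4

**Proof of Lemma 2.** Let $C$ be an $A$-cell. For each integer vector $a$ with $0<\|a\|\le A$, let $\ell_a=a\cdot x+b_a$, where $b_a$ is the least integer making $\ell_a$ positive on $C$. Every member of $\mathcal L_A$ has constant sign on $C$, and $\mathcal L_A=-\mathcal L_A$. So for $t>0$,
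$$\{x\in C:\ |\ell(x)|\ge t\ \text{ for all }\ell\in\mathcal L_A\}=\{x:\ \ell_a(x)\ge t\ \text{ for all }a\}.$$
This set is convex.

Maximize $t$ over the polytope $\{(x,t):t\ge0,\ \ell_a(x)\ge t\text{ for all }a\}$. It is bounded because the $\ell_a$ include $x_i$ and $1-x_i$. The maximum $t^*$ is positive and is attained at a vertex. At that vertex, $N+1$ linearly independent equations $a\cdot x-t=-b_a$ hold.

By Cramer's rule, $t^*$ is a ratio of integers whose denominator has absolute value at most $(N+1)!\,A^N$. Therefore
$$t^*\ge \frac{A^{-N}}{(N+1)!}.$$
This proves (i). Applying the same bound at level $2A$ proves (ii), because $\mathcal L_A\subseteq\mathcal L_{2A}$ and $2^{-N}/(N+1)!\ge\gamma$.

For each nonzero integer vector $a$, the value $a\cdot x$ is uniform modulo $1$ when $x$ is uniform on $\Omega$. So each slope excludes a set of measure at most $2\gamma A^{-N}$. There are at most $(3A)^N$ slopes, and $2\cdot3^N\gamma\le1/2$. This proves (iii). $\square$

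**Proof of Lemma 3.** The linear map $T(q,p)=(qA^{-N},A(p-qx))$ has determinant $1$. We have $\Lambda=T\mathbb Z^{N+1}$ and $\Lambda^*=T^{-\top}\mathbb Z^{N+1}$.

Every nonzero vector of $\Lambda^*$ has norm at least $\gamma$. If $a=0$ or $\|a\|>A$, its norm is at least $1$, and otherwise genericity applies. Minkowski's second theorem [14] states that the successive minima of a lattice of determinant $1$, in the maximum norm, have product at most $1$. Hence $\Lambda^*$ contains $N+1$ independent vectors of norm at most $\gamma^{-N}$.

Make these the rows of a matrix $U=U_0T^{-1}$, where $U_0$ is a nonsingular integer matrix. Its adjugate is $T\operatorname{adj}(U_0)$. The columns of the adjugate are thus independent vectors of $\Lambda$. Their entries are $N\times N$ minors of $U$, up to sign, so we may take $R=N!\,\gamma^{-N^2}$. The last assertion follows by rounding coordinates with respect to the independent vectors. $\square$

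**Proof of Lemma 4.** (i) Put $R'=(k+1)(N+1)R$ and $\lambda=3R'/\gamma$. Choose independent $w_0,\dots,w_N\in\Lambda$ of norm at most $R$. Choose $v\in\Lambda$ within $(N+1)R$ of $(2R'/\gamma,0)$. The grid
$$\Big\{v+\sum_{i=0}^Nj_iw_i:\ j_i\in\{0,\dots,k\}\Big\}$$
lies within $R'$ of that point. The corresponding integer vectors $(q,p)$ satisfy
$$R'A^N/\gamma\le q\le\lambda A^N,\qquad \|p/q-x\|\le \frac{R'}{Aq}\le\gamma r_A.$$
The points $p/q$ lie in $\Omega$, because $x$ is at distance at least $\gamma A^{-N}$ from the boundary. If $P\in\Pi_k$ vanishes at all of them, then $\hat P$ vanishes on a product grid with $k+1$ nodes in each of $N+1$ independent directions. Since $\hat P$ has degree at most $k$, it is zero.

(ii) Choose $y_1,\dots,y_D\in S(x,Q,r)$ such that the matrix $(y_i^{\alpha})_{i,\,|\alpha|\le k}$ is nonsingular. Let $P\in\Pi_k$ interpolate $f$ at these points, and let $y_0$ be any point of $S(x,Q,r)$. Write $y_i=p_i/q_i$ with $q_i\le Q$. The determinant
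$$\Delta=\det\Big[\ (q_i^k\,y_i^{\alpha})_{|\alpha|\le k}\ \Big|\ q_i^kf(y_i)\ \Big]_{i=0}^{D}$$
is an integer.

Column operations that preserve $\Delta$ replace $y^\alpha$ by $(y-x)^\alpha$. They also allow us to subtract from $f$ its best polynomial approximation on $\{y\in\Omega:\|y-x\|\le r\}$.

The multi-indices $\alpha$ correspond to the $(N+1)$-tuples of nonnegative integers with sum $k$. By symmetry, each coordinate of such a tuple has mean $k/(N+1)$. Hence $\sum_\alpha|\alpha|=Ds_*$, and $|\Delta|$ is at most the left side of (2). Therefore $\Delta=0$.

Subtracting $P$ from $f$ in the last column instead shows that $\Delta$ is a nonzero multiple of $f(y_0)-P(y_0)$. So $f(y_0)=P(y_0)$. Uniqueness follows from unisolvence. $\square$

## Appendix C. Finishing the Proof of Theorem 4

Take $\eta=\big(2(D+1)!\,\lambda^{k(D+1)}\big)^{-1}$. Let $A\ge A_0$ and let $x$ be $A$-generic. For $Q=\lambda A^N$ and $r=r_A$ we have $Q^kr^{s_*}=\lambda^k$, so the left side of (2) is at most $1/2$. By Lemma 4, $f$ agrees on $S(x,\lambda A^N,r_A)$ with a unique polynomial $P_{x,A}\in\Pi_k$.

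*Step 1: one polynomial per cell.* Let $x,x'$ be $A$-generic with $\|x-x'\|\le r_A/2$. The unisolvent set $S(x,\lambda A^N,\gamma r_A)$ is contained in both $S(x,\lambda A^N,r_A)$ and $S(x',\lambda A^N,r_A)$. Hence $P_{x,A}=P_{x',A}$. By Lemma 2(i), all $A$-generic points of an $A$-cell $C$ give the same polynomial, which we call $P_{C,A}$.

*Step 2: inheritance.* Let $C'\subseteq C$ be a $2A$-cell. By Lemma 2(ii), it contains a point $x$ that is generic at both levels. Since $\gamma\le2^{-N-1}$, we have $\gamma r_A\le r_{2A}$. The unisolvent set $S(x,\lambda A^N,\gamma r_A)$ is therefore contained in $S(x,\lambda(2A)^N,r_{2A})$. It follows that $P_{C',2A}=P_{C,A}$.

*Step 3: passage to the limit.* Let $C$ be an $A_0$-cell, put $P=P_{C,A_0}$, and take $y\in C$. For each $j$, the point $y$ lies in the closure of some $2^jA_0$-cell $C_j\subseteq C$. By Step 2, the polynomial of $C_j$ is $P$. So $f(y_j)=P(y_j)$ at some point $y_j$ within $r_{2^jA_0}$ of $C_j$. The diameters of the $C_j$ tend to zero, so $y_j\to y$. Continuity gives $f(y)=P(y)$.

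*Step 4: coefficients.* The form $\hat P$ is integer-valued on the lattice points of the open cone over $C$. This cone contains an integer translate of $\{0,\dots,k\}^{N+1}$. For a multi-index $\mu$ in $N+1$ variables with $|\mu|=k$, the mixed finite difference of $\hat P$ of order $\mu$ equals $\mu!$ times the corresponding coefficient. That difference is an integer, and $\mu!$ divides $k!$. Hence $k!\,P$ has integer coefficients. $\square$

## Appendix D. Full Proof of Lemma 5

*A fixed bump.* Let $\xi_j=(1,j,\dots,j^{N-1})$ for $1\le j\le N+k$. Any $N$ of these vectors are independent. Their box spline is the density of $\sum_jt_j\xi_j$, where the $t_j$ are independent and uniform on $[0,1]$. By [15, Chapter I], it is compactly supported and $k-1$ times continuously differentiable. It is also a polynomial of degree at most $k$ on each cell of a finite arrangement of rational hyperplanes.

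Its value at a rational point is the volume of a rational polytope in $\mathbb R^k$ divided by $|\det(\xi_1,\dots,\xi_N)|$. This value is rational, so the pieces have rational coefficients. After multiplying the argument and the values by suitable positive integers, we obtain a nonzero $B\ge0$ in $\mathcal H^k(\mathbb R^N)$. It is supported in $[-1,1]^N$, and its pieces have integer coefficients. Let $u_*$ be a point where $B$ is largest.

*An integer change of coordinates.* For an integer affine function $\ell(y)=a\cdot y+b$,
$$A^N\ell(x+ru)=A^N\ell(x)+(a/A)\cdot u.$$
The coefficient vectors of these functions of $u$ form the lattice $\Lambda^*$. Given $\Gamma>0$, Lemma 3 therefore supplies integer affine functions $\ell_0,\dots,\ell_N$ with the following property. The coefficients of $m_i(u)=A^N\ell_i(x+ru)$ are within $(N+1)R$ of those of $\Gamma,\Gamma u_1,\dots,\Gamma u_N$, respectively.

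Put $\psi=(m_1,\dots,m_N)/m_0$. As $\Gamma\to\infty$, we have $m_0/\Gamma\to1$ and $\psi(u)\to u$ on $[-3,3]^N$, uniformly in $x$ and $A$. Fix $\Gamma=\Gamma(N,k)$ so large that the $\ell_i$ are linearly independent and, on this cube,
$$\Gamma/2\le m_0\le2\Gamma,\qquad \|\psi(u)-u\|\le1/2,\qquad B(\psi(u_*))\ge B(u_*)/2.$$

Define $G=m_0^k\,B\circ\psi$ on $[-3,3]^N$ and $G=0$ elsewhere. Then $G(u)=0$ for $\|u\|\ge3/2$. Its maximum is bounded below, and its $\mathcal H^k$ norm is bounded above, by positive constants depending only on $N$ and $k$.

*The spline.* Put $g(y)=r^{s_*}G((y-x)/r)$. The support and norm bounds follow by scaling. The cube $\|y-x\|\le3r$ lies in $\Omega$ because $A\ge3/\gamma$. Since $r^{s_*}=A^{-Nk}$, on this cube
$$g=\ell_0^k\,B(\ell_1/\ell_0,\dots,\ell_N/\ell_0).$$
Each piece of $B$ therefore becomes an integer polynomial in $y$ of degree at most $k$. Each rational hyperplane of $B$ becomes the zero set of a nonzero integer affine function of $y$. Add the faces of a rational box lying between the cubes of radii $2r$ and $3r$. Outside this box $g$ vanishes, so $g$ is an integer spline. $\square$

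## Appendix E. Full Proof of Lemma 6

Put $x=p/q$ and $\tau=q/(2k+2)$. Choose $q_0$ so that $\tau>(k+1)^N$ whenever $q\ge q_0$. Dirichlet's theorem gives an integer vector $w=(q',p')$ with
$$1\le q'\le\tau,\qquad \|e\|\le\tau^{-1/N},\quad\text{where } e=p'-q'x.$$
For $0\le j\le k+1$, we have $q/2\le q-jq'\le q$ and
$$p-jp'=(q-jq')x-je,\qquad \|je\|<1.$$
Each coordinate of $p-jp'$ is thus an integer strictly between $-1$ and $q-jq'+1$. Hence $v-jw\in V$, even when $x$ is on the boundary of $\Omega$. The corresponding rational points are within $Cq^{-(N+1)/N}$ of $x$.

The difference of order $k+1$ in (3) annihilates $\hat P$ for every $P\in\Pi_k$. Subtract the best local polynomial from $f$ and apply (1). The left side of (3) is then at most
$$2^{k+1}q^k\,E\big(f,Cq^{-(N+1)/N}\big)\le C_1Kq^{k-s(N+1)/N}=C_1Kq^{-\beta}.\qquad\square$$

## Appendix F. Full Proof of Theorem 2

*Upper bounds.* The bound $O((K/\epsilon)^{N/s})$ holds for the whole ball [4]. Now let $s>s_*$ and put $Q_0=(2C_1K)^{1/\beta}$.

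A member $f$ of $\mathcal R^s_K$ is determined by the integers $\hat f(v)$, $v\in V$. Reveal them in order of increasing $q$. There are $O(1)$ points with $q<q_0$, each with $O(K+1)$ possible values.

Let $q\ge q_0$, and suppose two members agree at all earlier points. By (3), their values at $v$ differ by at most $(Q_0/q)^\beta$. There are thus at most $1+(Q_0/q)^\beta$ choices at $v$, and only one if $q>Q_0$. In particular, $\mathcal R^s_K$ is finite for every $K>0$.

There are $(q+1)^N$ points of $V$ with first coordinate $q$, and $\sum_{q\le Q_0}\ln(Q_0/q)\le Q_0$. For large $K$ we obtain
$$\log_2|\mathcal R^s_K|\le O(\log K)+\sum_{q\le Q_0}(q+1)^N\Big(1+\beta\log_2\frac{Q_0}{q}\Big)=O(Q_0^{N+1})=O\big(K^{N/(s-s_*)}\big).$$

*Lower bounds.* Let $r=r_A$ with $A\ge3/\gamma$. Take a maximal set of $A$-generic points at mutual distances greater than $6r$. The cubes of radius $6r$ about them cover all generic points. By Lemma 2(iii), the set has at least $\frac12(12r)^{-N}$ elements.

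Let $g_i$ be the corresponding bumps from Lemma 5, which have disjoint supports. Put $t=Kr^{s-s_*}/(2C_0)$ and suppose $t\ge1$. For every set $I$ of indices, $\lfloor t\rfloor\sum_{i\in I}g_i$ is an integer spline of norm at most $K$, so it lies in $\mathcal R^s_K$. Two such functions are at distance at least
$$\lfloor t\rfloor c_0r^{s_*}\ge \frac{c_0}{4C_0}Kr^s.$$
Hence $\operatorname{Ent}_\epsilon(\mathcal R^s_K)\ge\frac12(12r)^{-N}$ whenever $t\ge1$ and this distance exceeds $\epsilon$.

Take
$$r=C_2(\epsilon/K)^{1/s}\quad\text{if }s\le s_*,\qquad r=C_2\max\{(\epsilon/K)^{1/s},K^{-1/(s-s_*)}\}\quad\text{if }s>s_*.$$
A large constant $C_2$ ensures the distance condition, and it ensures $t\ge1$ in the second case. A large $K_0$ then ensures $A\ge3/\gamma$, and it ensures $t\ge K/(2C_0)\ge1$ in the first case. This gives the entropy bounds. Letting $\epsilon\to0$ gives the lower bound on $|\mathcal R^s_K|$. $\square$

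## Appendix G. Full Proof of Theorem 3

Write $\mathcal R=\mathcal R^s_K$. This set is finite by Appendix F and contains $0$. The upper bound on $\operatorname{err}(f)$ holds because its members are reachable.

*Lower bound.* Let $\rho=\operatorname{err}(f)$. If $\rho=0$, then $f\in\mathcal R$, so assume $\rho>0$. Let $g\in\mathcal R$ be nearest to $f$. Put $h=f-g\in\mathcal H^s_{2K}$ and $\delta=\|h\|_\infty$, so that $\rho\le\delta\le K$. By Lemma 1(i),
$$\hat h(q,p)\text{ is within }\rho q^k\text{ of an integer}\qquad((q,p)\in V).\tag{4}$$

Fix an integer $Q_1\ge\max\{q_0,k\}$ with $2C_1KQ_1^{-\beta}\le1/4$, and put $\delta_0=2^{-k-3}Q_1^{-k}$.

The functions $f\in\mathcal H^s_K$ with $\operatorname{dist}(f,\mathcal R)\ge\delta_0$ form a compact set. On this set $\operatorname{err}$ is continuous and positive, so it is bounded below by a positive constant. Since $\delta\le K$, the required inequality holds there.

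Suppose now that $\delta<\delta_0$, and put $Q=\lfloor(2^{k+3}\rho)^{-1/k}\rfloor\ge Q_1$. We prove by induction on $q\le Q$ that
$$|\hat h(q,p)|\le\rho q^k.$$
By (4), it suffices at each step to show $|\hat h(q,p)|\le1/2$. For $q\le Q_1$, this follows from $\delta Q_1^k\le1/2$. For $Q_1<q\le Q$, Lemma 6 and the induction hypothesis give
$$|\hat h(q,p)|\le 2C_1Kq^{-\beta}+2^{k+1}\rho Q^k\le\tfrac14+\tfrac14.$$

Taking $q=Q$ shows that $|h|\le\rho$ on the grid $Q^{-1}\mathbb Z^N\cap\Omega$. Every point of $\Omega$ lies in a cube $U\subseteq\Omega$ of side $k/Q$ with vertices in this grid. By (1), some $P\in\Pi_k$ satisfies $|h-P|\le CKQ^{-s}$ on $U$.

Thus $|P|\le\rho+CKQ^{-s}$ at the $(k+1)^N$ grid points of $U$. Tensor-product Lagrange interpolation extends this bound to $U$, up to a factor depending only on $N$ and $k$. Consequently,
$$\delta\le C'(\rho+KQ^{-s})\le C''(1+K)\,\rho^{s/k},$$
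which is the required lower bound.

*Optimality of the exponent.* Fix a nonzero smooth $\phi\ge0$ on $\mathbb R$, supported in $[1/2,1]$, with $\|\phi\|_{\mathcal H^s}\le K$. For $0<\omega<1$, put
$$f_\omega(x)=\omega^s\phi(x_1/\omega)\in\mathcal H^s_K.$$
Since $\mathcal R$ is finite, its nearest member to $f_\omega$ is $0$ for small $\omega$. Hence $\operatorname{dist}(f_\omega,\mathcal R)=\omega^s\max\phi$. It remains to show that $\operatorname{err}(f_\omega)\le\omega^k$.

Let $u(t)=\omega^s\phi(t/\omega)/t^k$, with $u(0)=0$. This function is continuous and nonnegative on $[0,1]$. For $1\le j\le\lceil\max u\rceil$, the compact sets $\{u\ge j\}$ and $\{u\le j-1\}$ are disjoint. Choose a continuous piecewise affine $\chi_j\ge0$ with integer coefficients that is at least $1$ on the first set and vanishes on the second. To obtain one, interpolate values $0$ and $1$ on a sufficiently fine grid $m^{-1}\mathbb Z$.

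By Lemma 1(ii), the function
$$\Phi(x)=\sum_j\min\{x_1^k,\ \chi_j(x_1)\}$$
belongs to $\mathcal F_J$. It satisfies
$$\lfloor u(x_1)\rfloor\,x_1^k\le\Phi(x)\le\lceil u(x_1)\rceil\,x_1^k.$$
So $|\Phi-f_\omega|\le x_1^k\le\omega^k$ when $x_1\le\omega$, and both functions vanish when $x_1>\omega$. Therefore $\operatorname{err}(f_\omega)=O\big(\operatorname{dist}(f_\omega,\mathcal R)^{k/s}\big)$ as $\omega\to0$, which rules out every smaller exponent. $\square$
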